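# Instance-Optimal Deterministic Regret Bounds for Batch Black-box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel optimization algorithm can compute a deterministic bound on its own regret from its observations. We compare this bound, function by function, with the best bound available to an oracle that knows the objective but must still justify its claims by observations. For every kernel and every objective of norm at most $B$, noise-free GP-UCB with a constant weight is within a constant factor of the oracle in cumulative regret. The same holds for a batch method at every batch size. The constant does not depend on the kernel, dimension, objective, horizon or batch size. The oracle's bound must be valid on a ball of radius larger than $\sqrt{B^2+\|f\|^2}$, and we prove that this threshold is sharp. We also determine the optimal ratio in two cases where no constant is possible. It is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for the number of evaluations needed to certify simple regret $O(\varepsilon)$, and $\Theta(\log T/\log\log T)$ for cumulative regret under perturbations. Both ratios are attained by selecting the points of a batch jointly.

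## 1 Introduction

Bayesian optimization (BO) is a standard tool when each evaluation of an objective is costly, as in hyper-parameter tuning and engineering design. It fits a kernel model to the observations and uses the model to choose the next query. When several evaluations can run at once, it chooses a batch.

Lyu, Yuan and Tsang (2019) studied this procedure for objectives of bounded norm in a reproducing kernel Hilbert space (RKHS). They showed that GP-UCB with a constant weight, and a joint batch rule called BKOP, satisfy regret bounds that hold with certainty for any kernel. Those bounds are stated through the maximum information gain, so they do not distinguish an easy objective from a hard one.

We ask how small a deterministic regret bound can be on the particular function being optimized, and whether a single algorithm attains that value. True regret has no useful lower bound on a single function, because an algorithm may guess the maximizer. A regret *bound* does have one, because the observations must exclude a higher peak elsewhere. We therefore compare with an oracle that knows the objective and places its queries so as to exclude such peaks as quickly as possible.

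The paper makes the following contributions.

- We prove that constant-weight GP-UCB is within a constant factor of the oracle, for every kernel and every objective (Theorem 1). The oracle may even replace function values by arbitrary bounded linear measurements.
- We prove the same for a batch method, with no loss depending on the batch size (Theorem 2).
- We give joint batch rules with ratios of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for simple regret and $\log T/\log\log T$ under perturbations (Theorems 3 and 4).
- We prove that the radius threshold in the noise-free results and both ratios are optimal (Theorems 5–7).

## 2 Related Work

GP-UCB was analyzed by Srinivas et al. (2010), and its batch version GP-BUCB by Desautels et al. (2014). For noise-free Matérn objectives, Bull (2011) found the minimax simple regret. Iwazaki (2025) showed that the sequential method of Lyu et al. is minimax optimal for these kernels up to logarithms, and Liu (2026) proved bounded regret at the critical smoothness. Takeno and Iwazaki (2026) improved the noise-free batch bounds using Thompson sampling. These are worst-case results over a ball.

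Instance-dependent guarantees have mostly been studied under stochastic noise. Shekhar and Javidi (2022) treat Matérn kernels. Fiez et al. (2019) and Camilleri et al. (2021) use experimental designs adapted to estimated gaps, with logarithmic losses, and our Algorithm 4 follows that idea. Under noise, optimistic algorithms can be far from instance optimal (Lattimore and Szepesvári, 2017).

**Relationship to certified optimization:** Hansen et al. (1991), Bachoc et al. (2021) and Zhao (2026) study the cost of certifying a maximizer of a given Lipschitz function. The oracle benchmark comes from this literature. Summing certificates over time follows Dann et al. (2019). The bounds of Bachoc et al. match up to a logarithm and factors exponential in the dimension. We know of no earlier constant-factor result that is uniform over kernels.

**Relationship to greedy approximation:** Comparing determinants with Kolmogorov widths is a technique of Binev et al. (2011) and DeVore et al. (2013). Neumayer and Ullrich (2026) bound sampling errors by widths through oversampled maximal determinants, and Kathuria et al. (2016) use determinants to select batches. We adapt these ideas to approximation errors that may grow with the unknown optimality gap. We also use the fact that the squared norms of the updates of an interpolant have a bounded sum, as Liu (2026) does.

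## 3 Notations and Symbols

Let $\mathcal X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$ and features $\phi(x)=k(x,\cdot)$. Put $\sigma_*=\max_x\|\phi(x)\|$ and $\log_+=\max(\log,0)$. For an objective $f$ with a maximizer $x^*$, write $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$. The letter $C$ denotes a constant that may change from line to line. It depends only on the parameters named in each statement.

## 4 Background and Problem Setup

A bound $\|f\|\le B$ is known, and we rescale so that $B=1$. An algorithm makes $T=NL$ queries in $N$ rounds of $L$ points. Round $j$ has indices $I_j=\{(j-1)L+1,\dots,jL\}$. The cumulative and simple regrets are
$$R_T=\sum_{t\le T}\Delta(x_t),\qquad r_T=\min_{t\le T}\Delta(x_t).$$

**Noise-Free Setting:** We observe $y_t=f(x_t)$. Let $P_t$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_t)$. The posterior mean and standard deviation are
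$$m_t=P_tf,\qquad \sigma_t(x)=\|(I-P_t)\phi(x)\|.$$

Let $\kappa\ge1$. An algorithm is *$\kappa$-certified* if, at times $t=0,L,2L,\dots$, it announces a number $U_t$ such that $U_t\ge\max g$ for every $g$ that has $\|g\|\le\kappa$ and agrees with the observations. Its *certified regrets* are
$$\bar R_T=\sum_{j=1}^N\sum_{t\in I_j}(U_{(j-1)L}-y_t),\qquad \bar r_T=\min_{0\le j\le N}U_{jL}-\max_{t\le T}y_t.$$
They are computable from the data and satisfy $R_T\le\bar R_T$ and $r_T\le\bar r_T$. Algorithms 1–3 announce $U_t=\max_x[m_t(x)+\sigma_t(x)]$, which makes them $1$-certified.

The benchmark is
$$e_n(f,\kappa)=\inf_{\dim E\le n}\ \sup\{\max g-f^*:\ \|g\|\le\kappa,\ g-f\perp E\},$$
where $E$ ranges over subspaces of $\mathcal H$. It is nonnegative, nonincreasing in $n$ and nondecreasing in $\kappa$. Taking $E$ to be the span of the queried features shows that every $\kappa$-certified algorithm satisfies
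$$\bar R_T\ge L\sum_{j=0}^{N-1}e_{jL}(f,\kappa),\qquad \bar r_T\ge e_T(f,\kappa).\tag{1}$$
This includes algorithms designed for the single function $f$. The underlying inequality $U_t\ge f^*+e_t(f,\kappa)$ also holds for arbitrary bounded linear measurements, such as integrals.

**Perturbation Setting:** We observe $y_t=f(x_t)+g_t$, where
$$\|f\|^2+\sigma^{-2}\sum_tg_t^2\le1\tag{2}$$
for a known $\sigma>0$. For distinct queries this is the model of Lyu et al. (2019). For a list $S=(x_1,\dots,x_n)$ with observations $y$, the best regret bound valid at radius $\kappa$ is
$$\sup\Big\{\sum_{i=1}^n(\max f'-f'(x_i)):\ \|f'\|^2+\sigma^{-2}\sum_{i=1}^n(y_i-f'(x_i))^2\le\kappa^2\Big\}.$$
Let $O_n(f,\kappa)$ be its infimum over all $S$ and all observations of $f$ allowed by (2). Put $\mathrm{OPT}_T(f,\kappa)=\max_{n\le T}O_n(f,\kappa)$. Any running bound on cumulative regret that is valid at radius $\kappa$ must reach $\mathrm{OPT}_T(f,\kappa)$ by time $T$.

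## 5 Instance Optimality in Noise-Free Setting

Throughout this section, fix $\rho>1$ and write
$$\kappa=\sqrt{\rho^2+\|f\|^2},\qquad e_n=e_n(f,\kappa),\qquad \Lambda(\varepsilon)=\sum_{n\ge0}\log_+(e_n/\varepsilon).$$
By monotonicity, the results also hold for any fixed $\kappa>\sqrt2$, with $\rho=\sqrt{\kappa^2-1}$. Ties may be broken arbitrarily. Proofs are in the appendices.

### 5.1 Sequential Selection

**Algorithm 1** (Lyu et al., 2019). For $t=1,2,\dots$, query
$$x_t\in\arg\max_x\ m_{t-1}(x)+\sigma_{t-1}(x).$$

**Theorem 1.** *There is $C=C(\rho)$ such that, for every kernel, every $\|f\|\le1$ and every $T$, Algorithm 1 satisfies*
$$R_T\le\bar R_T\le C\sum_{n=0}^{T-1}e_n.$$
*Moreover, $\bar r_T\le\varepsilon$ whenever $T>C\Lambda(\varepsilon/C)$.*

**Remark:** (1) By inequality (1), no $\kappa$-certified algorithm improves on $\bar R_T$ by more than a constant factor, on any function at any horizon. The algorithm does not use $\rho$.

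(2) If $e_n=O(n^{-a})$, then $\Lambda(\varepsilon)=O(\varepsilon^{-1/a})$ and $\bar r_T=O(T^{-a})$. Every polynomial rate of the oracle is thus matched without a logarithm.

(3) The bound can be finite when information gain gives nothing. Take orthonormal vectors $o_0,\dots,o_T$, features $o_0$ and $(o_i-o_0)/2$ for $i\ge1$, and $f=o_0$. The information gain is of order $T$. However, $e_1(f,2)=0$, so the regret is at most an absolute constant.

### 5.2 Batch Selection

The standard deviation depends only on the query locations, so it can be updated inside a batch. The next method is GP-BUCB with a constant weight $\beta$ and no initialization phase.

**Algorithm 2.** In round $j$, choose successively for $t\in I_j$
$$x_t\in\arg\max_x\ m_{(j-1)L}(x)+\beta\sigma_{t-1}(x).$$
Then query the whole batch.

**Theorem 2.** *Let $1<\beta<\rho$. There is $C=C(\beta,\rho)$ such that, for every kernel, every $\|f\|\le1$ and all $L,N$, Algorithm 2 satisfies*
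$$R_T\le\bar R_T\le C\Big(Le_0+\sum_{n=0}^{T-1}e_n\Big)\le2CL\sum_{j=0}^{N-1}e_{jL}.$$
*Moreover, $\bar r_T\le\varepsilon$ whenever $N\ge C\big(1+\log_+(1/\varepsilon)+\Lambda(\varepsilon/C)/L\big)$.*

**Remark:** (1) The cumulative bound matches (1) at every batch size. Compared with Theorem 1, batching adds only a constant multiple of the cost of the first round.

(2) We have $e_n\le(\kappa+1)d_n$, where $d_n=\inf_{\dim E\le n}\max_x\operatorname{dist}(\phi(x),E)$ is the Kolmogorov width. For a Matérn-$\nu$ kernel on $[0,1]^d$, $d_n=O(n^{-\nu/d})$ (Wendland, 2004). Thus $R_T=O(L+T^{1-\nu/d})$ for $\nu<d$, and $O(\log(1/\varepsilon)+\varepsilon^{-d/\nu}/L)$ rounds certify accuracy $\varepsilon$. The corresponding cumulative bound of Takeno and Iwazaki (2026) is $\tilde O(L+L^{\nu/d}T^{1-\nu/d})$.

### 5.3 Joint Batch Selection

If the oracle finishes after $n$ measurements, Theorem 1 guarantees accuracy $\varepsilon$ after $O(n\log(1/\varepsilon))$ queries. Joint selection improves this guarantee to the optimal order.

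Let $m$ and $\operatorname{cov}$ be the posterior mean and covariance at the start of a round. For a level $u>\max m$ and a list $S$, define
$$\Phi_u(S)=\frac{\det(\beta^2\operatorname{cov}(S,S))}{\prod_{x\in S}(u-m(x))^2},\qquad\Phi_u(\emptyset)=1.$$
Let $S(u)$ maximize $\Phi_u$ over lists of length at most $\ell=\lfloor L/2\rfloor$, where $L\ge2$.

**Algorithm 3** (tolerance $\tau>0$). In each round:

1. Let $u$ be the first of the levels $\max m+i\tau$, $i=1,2,\dots$, with $|S(u)|<\ell$.
2. Query $S(u)$, a maximizer of $m$ and, if $i>1$, also $S(u-\tau)$. Pad the batch to $L$ points by repetition.

Step 1 terminates because $S(u)$ is empty for $u>\max m+\beta$.

**Theorem 3.** *Let $1<\beta<\rho$. There is $C=C(\beta,\rho)$ such that, for every kernel, every $\|f\|\le1$ and every $n$ with $L\ge C(n+1)$, Algorithm 3 satisfies*
$$\bar r_{NL}\le C(e_n+\tau)+(C/\sqrt N)^N.$$

**Remark:** For small $\varepsilon$, the oracle needs at least $n_\varepsilon=\min\{n:e_n\le\varepsilon\}$ measurements. Run Algorithm 3 afresh with $\tau=\varepsilon$ and $L=2,4,8,\dots$, each time for the least $N$ with $(C/\sqrt N)^N\le\varepsilon$. Without knowing $n_\varepsilon$, this certifies accuracy $O(\varepsilon)$ using
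$$O\Big((n_\varepsilon+1)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\tag{3}$$
evaluations.

## 6 Instance Optimality in Perturbation Setting

For a list $D$ with kernel matrix $\mathbf K_D$, and $v\in\mathcal H$ with values $\mathbf v_D$ on $D$, put
$$s_D(v)^2=\|v\|^2-\mathbf v_D^\top(\mathbf K_D+\sigma^2I)^{-1}\mathbf v_D.$$
Let $D_j$ be the union, with multiplicity, of the first $j$ batches, and let $\mathbf y_j$ be its observations. Define
$$\hat m_j(x)=\mathbf k_{D_j}(x)^\top(\mathbf K_{D_j}+\sigma^2I)^{-1}\mathbf y_j,\qquad Q_j=\mathbf y_j^\top(\mathbf K_{D_j}+\sigma^2I)^{-1}\mathbf y_j,$$
with $\hat m_0=0$ and $Q_0=0$. A function evaluated at a list $S$, such as $\phi(S)$ or $\Delta(S)$, means its average over $S$.

The next rule chooses the batch whose own regret bound is predicted to be smallest once that batch has been observed.

**Algorithm 4.** Let $J\ge5$ be the least integer with $(\sqrt{J-1}/2)^{J-1}\ge T/L$. Set $\nu_1=2$. Repeat for $j=1,2,\dots$ until $T$ queries have been made:

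1. Set $n_j=\min(L\lceil\nu_j\rceil,\ T-|D_{j-1}|)$.
2. Query, in $n_j/L$ rounds, a list $S_j$ of length $n_j$ that minimizes
$$A_j(S)=\max_x\big[\hat m_{j-1}(x)-\hat m_{j-1}(S)+14\,s_{D_{j-1}\cup S}(\phi(x)-\phi(S))\big].$$
3. Announce $\xi_j=\max_x[\hat m_j(x)-\hat m_j(S_j)+s_{D_j}(\phi(x)-\phi(S_j))]$.
4. Set $\delta_j=\sqrt{Q_j-Q_{j-1}}$ and $\nu_{j+1}=\nu_j/(\delta_j+J^{-1/2})$.

**Theorem 4.** *For every kernel, every $\sigma>0$, and every objective and perturbation satisfying (2), Algorithm 4 uses at most $J$ batches and*
$$R_T\le\sum_jn_j\xi_j\le18J\max\{4L,\ \mathrm{OPT}_T(f,29)\}.$$
*Here $J=O(\log T/\log\log T)$.*

**Remark:** Unlike the perturbation bounds of Lyu et al. (2019), this bound has no additive term proportional to $\sigma T$. The radius $29$ has not been optimized.

## 7 Adversarial Lower Bounds

The results in this section concern deterministic sequential algorithms. A sequential algorithm can simulate any batch method. We first show that the radius in Section 5 cannot be reduced.

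**Theorem 5.** *Let $0<B_0\le1$ and $1\le\kappa<\sqrt{1+B_0^2}$. There is $c>0$ such that, for every $T$, some kernel on a finite set has the following property. Every $1$-certified algorithm has $\bar R_T\ge cT$ and $\bar r_T\ge c$ on some $f$ with $\|f\|=B_0$ and $e_2(f,\kappa)=0$. If $B_0=1$, then also $R_T\ge cT$.*

**Remark:** The best ratio therefore changes from linear in $T$ to constant as $\kappa$ crosses $\sqrt{1+\|f\|^2}$.

The other two lower bounds hold however large the oracle's radius is.

**Theorem 6.** *Let $\kappa\ge1$, and let $M\ge1$ and $J\ge4$ be integers. Some kernel on a finite set has the following property. For every $1$-certified algorithm there is an $f$ with $\|f\|\le1$ and $e_{2M+1}(f,\kappa)=0$ such that*
$$\bar r_{MJ-1}\ge\tfrac12(96\kappa\sqrt{MJ})^{-J}.$$

**Remark:** For each fixed $M$ and $\kappa$, accuracy $\varepsilon$ can require $\Omega(M\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. This matches (3). The oracles in Theorems 5 and 6 use only function values.

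**Theorem 7.** *Let $\kappa\ge1$. There is $c>0$ such that, for all large $T$, some kernel on a finite set and some $\sigma>0$ have the following property. Every algorithm has*
$$R_T\ge c\log T/\log\log T$$
*on some objective and perturbation that satisfy (2) and $\mathrm{OPT}_T(f,\kappa)\le6\kappa+1$.*

**Remark:** This matches Theorem 4, and it applies to the true regret of algorithms that announce no bounds. The constant ratio of Theorem 1 therefore depends on exact observations.

## 8 Comparison with BKOP

For $\|f\|=1$, the noise-free batch rule of Lyu et al. (2019) maximizes
$$m(S)+2\sqrt{\operatorname{tr}\operatorname{cov}(S,S)/L}-\sqrt{\mathbf 1^\top\operatorname{cov}(S,S)\mathbf 1}/L.$$
We allow repeated points, as their proof does, and define the posterior by projections. This rule does not satisfy Theorem 2.

Let $L$ be even and take the features $\pm a_io_i$, where $o_1,\dots,o_L$ are orthonormal and $1\ge a_1>\dots>a_L\ge1/2$. Let $f=o_L$. By induction, in round $j<L$ the mean is zero and the score is at most $2a_j$. Equality holds exactly when the batch is split evenly between $\pm a_jo_j$. Hence $R_T\ge(T-L)/2$ at $T=L^2$. Since $e_n=0$ for $n\ge L$, Algorithm 2 has regret $O(\sqrt T)$ on the same instance.

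## 9 Conclusion

With exact observations, constant-weight upper confidence rules give the best certified cumulative regret up to a constant, for every kernel, objective and batch size. We found the radius threshold for this comparison, and the optimal ratios for simple regret and for perturbed observations. The radius threshold under perturbations remains open. Algorithms 3 and 4 optimize over whole batches, and we make no claim about their running time.

## Appendix A. Proof of Theorem 1

Write $s_t=\sigma_{t-1}(x_t)$. Since $e_0=\kappa\sigma_*-f^*\ge(\kappa-\|f\|)\sigma_*\ge(\sqrt2-1)\sigma_*$, we have $\sigma_*\le3e_0$.

**Lemma 8.** *Let $\delta_j=\|(P_{jL}-P_{(j-1)L})f\|$. Then $\sum_j\delta_j^2\le1$, and for all $x$,*
$$|f(x)-m_t(x)|\le\sigma_t(x),\qquad |m_{jL}(x)-m_{(j-1)L}(x)|\le\delta_j\sigma_{(j-1)L}(x).$$

*Proof.* The increments are mutually orthogonal projections of $f$, which gives the sum. Any $v$ with $P_tv=0$ satisfies $|v(x)|\le\|v\|\sigma_t(x)$ by Cauchy–Schwarz. This gives both inequalities. ∎

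**Lemma 9.** *For all $n\ge0$ and $\zeta>0$ there is a subspace $F$ with $\dim F\le n+1$ and*
$$\rho\operatorname{dist}(\phi(x),F)\le\Delta(x)+e_n+\zeta\quad\text{for all }x.$$

*Proof.* Let $E$ attain $e_n$ within $\zeta$, and put $F=E+\operatorname{span}f$. For a unit vector $v\perp F$, the function $g=f+\rho v$ has norm $\kappa$ and $g-f\perp E$. Hence $f(x)+\rho v(x)\le f^*+e_n+\zeta$. Take the supremum over $v$. If there is no such $v$, the distance is zero. ∎

**Lemma 10.** *Let $0<q<1$. For any query sequence, let $\mathcal A=\{t:\Delta(x_t)\le q\rho s_t\}$. There is $C=C(q)$ such that, for all $s>0$ and all $T$,*
$$\#\{t\in\mathcal A:s_t\ge s\}\le C\Lambda(s/C),\qquad \sum_{t\in\mathcal A,\ t\le T}s_t\le C\sum_{n<T}e_n.$$

*Proof.* Put $b_0=3e_0$, $b_n=3e_{n-1}$ for $n\ge1$, and $c=(1-q)/2$. Take any $M\ge1$ indices $t\in\mathcal A$ with $s_t\ge s$. We claim that
$$M\le\frac8c\sum_{n\ge0}\log_+\frac{2b_n}{c^2s}.\tag{4}$$

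Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of the Gram matrix of the vectors $\phi(x_t)/s_t$. Each vector has distance at least one from the span of its predecessors. Therefore $\sum_i\log\lambda_i\ge0$.

The tail $\sum_{i>n}\lambda_i$ is the least sum of squared distances from these vectors to a subspace of dimension at most $n$. Use Lemma 9 with $\zeta\to0$ for $n\ge1$, and $\sigma_*\le b_0$ for $n=0$. This gives
$$\sum_{i>n}\lambda_i\le M(q+b_n/s)^2.\tag{5}$$

Let $r$ be the least $n$ with $b_n\le cs$. Each term of the sum in (4) with $n<r$ exceeds one. So (4) holds if $r$ does not exist or $M\le r$. Otherwise, (5) and $\log\lambda\le\lambda-1$ give
$$\sum_{i>r}\log\lambda_i\le M(1-c)^2-(M-r)\le r-cM.$$
In particular, $r\ge1$.

For $1\le i\le r$, apply (5) with $n=\lfloor i/2\rfloor<r$. Since $b_n>cs$, we have $q+b_n/s\le b_n/(cs)$. Hence
$$\lambda_i\le\frac{2M}{i}\Big(\frac{b_n}{cs}\Big)^2.$$
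Each $n$ is used at most twice. Moreover,
$$\sum_{i\le r}\log\frac{2M}i\le r\log\frac{2eM}r\le r\log\frac4c+\frac{cM}2.$$
Adding the estimates yields
$$\frac{cM}2\le r\log\frac{4e}c+4\sum_{n<r}\log\frac{b_n}{cs}.$$
Since $4e/c\le(2/c)^4$, this proves (4) and the first assertion.

For the second assertion, integrate $\#\{t\in\mathcal A:t\le T,\ s_t\ge s\}$ over $s>0$. Below $s_0=2b_T/c^2$, bound the count by $T$. Above $s_0$, only the terms with $n<T$ contribute to (4). Since $\int_0^\infty\log_+(a/s)\,ds=a$, the sum is at most
$$\frac{2Tb_T}{c^2}+\frac{16}{c^3}\sum_{n<T}b_n\le C\sum_{n<T}e_n.\qquad∎$$

**Proof of Theorem 1.** Here $L=1$. Put $\xi_t=U_{t-1}-y_t$. Since $y_t=m_t(x_t)$, Lemma 8 gives
$$\Delta(x_t)\le\xi_t=m_{t-1}(x_t)+s_t-m_t(x_t)\le(1+\delta_t)s_t\le2s_t.$$
Let $\eta=(\rho-1)/2$ and $q=(1+\eta)/\rho<1$. Every step with $\delta_t\le\eta$ belongs to $\mathcal A$. There are at most $\eta^{-2}$ other steps, and each has $\xi_t\le6e_0$. Lemma 10 now bounds $\bar R_T=\sum_{t\le T}\xi_t$.

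Lemma 10 also bounds the number of steps in $\mathcal A$ with $\xi_t>\varepsilon$. Any other step with $\xi_t>\varepsilon$ forces $\varepsilon<6e_0$, and then $\Lambda(\varepsilon/18)\ge1$. Thus at most $C\Lambda(\varepsilon/C)$ steps have $\xi_t>\varepsilon$. Finally, $\bar r_T\le\min_{t\le T}\xi_t$. ∎

## Appendix B. Proof of Theorem 2

Set $\mu=(\beta-1)/2$ and $\theta_j=\delta_j/\mu$, and define
$$z_j=\max_x[\mu\sigma_{jL}(x)-\Delta(x)].$$
The sequence $z_j$ is nonincreasing and lies in $[0,\mu\sigma_*]$. Within round $j$, abbreviate $m=m_{(j-1)L}$, $m^+=m_{jL}$ and $\sigma^+=\sigma_{jL}$. Lemma 8 gives
$$|m^+(x)-m(x)|\le\theta_j(\Delta(x)+z_{j-1}).\tag{6}$$
At every queried point, $m^+=f$.

**Lemma 11.** *Suppose that $\theta_j\le\min(1,\mu)$ and $m+\beta\sigma^+\le u$ on $\mathcal X$. Then*
$$2z_j\le u-f^*+\theta_jz_{j-1},\qquad U_{jL}\le u+\theta_jz_{j-1}.$$

*Proof.* By (6),
$$f(x)\le m^+(x)+\sigma^+(x)\le u-2\mu\sigma^+(x)+\theta_j(\Delta(x)+z_{j-1}).$$
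Rearranging and using $1+\theta_j\le2$ proves the first inequality.

At a maximizer $x$ of $m^+ +\sigma^+$ we have $\Delta(x)\le2\sigma^+(x)$. Hence (6) gives
$$U_{jL}\le m(x)+(1+2\theta_j)\sigma^+(x)+\theta_jz_{j-1}.$$
The second inequality follows from $1+2\theta_j\le\beta$. ∎

**Proof of Theorem 2.** Choose $\eta>0$ so small that
$$\eta^2\le\mu,\qquad\eta^2+\frac{\beta\eta}2\le\frac12,\qquad q:=\frac{\beta+2\eta}{(1-\eta^2)\rho}<1.$$
Call round $j$ *calm* if $\theta_j\le\eta^2$. By Lemma 8, all but $C$ rounds are calm.

Let $t$ belong to a calm round $j$. Since $\sigma^+\le\sigma_{t-1}$, Lemma 11 applies with
$$u=m(x_t)+\beta s_t\le y_t+\eta^2(\Delta(x_t)+z_{j-1})+\beta s_t.$$
Put $\xi_t=U_{jL}-y_t$, so that $\Delta(x_t)\le\xi_t$. We obtain
$$z_j\le\eta^2z_{j-1}+\frac\beta2s_t,\qquad(1-\eta^2)\xi_t\le2\eta^2z_{j-1}+\beta s_t.\tag{7}$$
If $s_t\ge\eta z_{j-1}$, the second inequality shows that $t\in\mathcal A$. Thus $s_t\le\eta z_{j-1}+s_t\mathbf 1_{t\in\mathcal A}$ throughout a calm round, and (7) gives
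$$z_j\le\tfrac12z_{j-1}+\tfrac\beta2s_t\mathbf 1_{t\in\mathcal A},\qquad \xi_t\le C(z_{j-1}+s_t\mathbf 1_{t\in\mathcal A}).$$
In the remaining rounds, $z_j\le\mu\sigma_*$ and $\xi_t\le3\sigma_*$. Sum over all $t\le T$, first for $z_j$ and then for $\xi_t$. This yields
$$L\sum_{j=0}^Nz_j+\sum_{t\le T}\xi_t\le C\Big(L\sigma_*+\sum_{t\in\mathcal A,\ t\le T}s_t\Big).$$
Also, $\bar R_T=\sum_t\xi_t+L(U_0-U_T)\le\sum_t\xi_t+2L\sigma_*$. Lemma 10 and the monotonicity of $e_n$ prove the cumulative bounds.

For simple regret, consider the calm rounds in which every $s_t$ is at least $\eta\max(z_{j-1},\varepsilon)$. Lemma 10 bounds their number by $C\Lambda(\varepsilon/C)/L$. In each other calm round, (7) gives
$$z_j\le\tfrac12\max(z_{j-1},\varepsilon),\qquad\bar r_{jL}\le C\max(z_{j-1},\varepsilon).$$
Since $z_j$ never increases, $C(1+\log_+(1/\varepsilon))$ such rounds give $\bar r_{jL}\le C\varepsilon$. Rescale $\varepsilon$ to finish. ∎

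## Appendix C. Proof of Theorem 3

**Lemma 12.** *Suppose that each of $v_1,\dots,v_\ell$ has distance at least one from the span of the others. Then every finite-dimensional subspace $F$ satisfies $\ell\le\dim F+\sum_i\operatorname{dist}(v_i,F)$.*

*Proof.* The dual basis $v_i^*$ of their span has $\|v_i^*\|\le1$. The operator $\Pi=\sum_iv_i\otimes v_i^*$ is the orthogonal projection onto that span. Therefore
$$\ell=\operatorname{tr}(P_F\Pi)+\sum_i\langle(I-P_F)v_i,v_i^*\rangle\le\dim F+\sum_i\operatorname{dist}(v_i,F).\qquad∎$$

**Proof of Theorem 3.** Keep the notation of Appendix B. Fix $p\in(\beta/\rho,1)$. The hypothesis on $L$, with $C$ large, ensures that
$$\ell\Big(1-\frac\beta{\rho p}\Big)\ge n+1.\tag{8}$$
Now call round $j$ calm if $\theta_j\le\min(\mu,1-p,1/2)$. We claim that the level $u$ selected in a calm round satisfies
$$u-\tau\le f^*+e_n+\theta_jz_{j-1}.\tag{9}$$

Let $\hat x$ be the queried maximizer of $m$. If $i=1$ in step 1, then $u-\tau=m(\hat x)$, and (9) follows from (6).

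Otherwise $S'=S(u-\tau)$ has $\ell$ points. Put $w(x)=u-\tau-m(x)>0$. The score of $S'$ is at least one, and deleting a point cannot increase it. Hence the vectors
$$\beta(I-P_{(j-1)L})\phi(x)/w(x),\qquad x\in S',$$
satisfy the hypothesis of Lemma 12. Apply that lemma to the image under $I-P_{(j-1)L}$ of the subspace in Lemma 9, and let $\zeta\to0$. This gives
$$\ell\le n+1+\frac\beta\rho\sum_{x\in S'}\frac{\Delta(x)+e_n}{w(x)}.$$
By (8), some $x\in S'$ has $w(x)\le p(\Delta(x)+e_n)$. This point is queried, so (6) also gives
$$w(x)\ge u-\tau-f^*+(1-\theta_j)\Delta(x)-\theta_jz_{j-1}.$$
Since $1-\theta_j\ge p$, inequality (9) follows.

Next, $|S(u)|<\ell$, so adding a point to $S(u)$ cannot increase its positive score. This implies $m+\beta\sigma^+\le u$ on $\mathcal X$. Lemma 11 and (9) yield
$$z_j\le\theta_jz_{j-1}+\tfrac12(e_n+\tau),\qquad U_{jL}-f^*\le e_n+\tau+2\theta_jz_{j-1}.$$
From $m(\hat x)\ge m(x^*)$, inequality (6) and $\sigma^+(x^*)\le z_j/\mu$, we also get
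$$(1-\theta_j)\Delta(\hat x)\le2\theta_jz_{j-1}+z_j/\mu.$$
Thus every calm round has $\bar r_{jL}\le C(e_n+\tau+z_{j-1})$.

In any other round, $\delta_j$ is bounded below, so $z_j\le z_{j-1}\le C\delta_jz_{j-1}$. Hence all rounds satisfy $z_j\le C\delta_jz_{j-1}+e_n+\tau$. By Lemma 8 and the arithmetic–geometric mean inequality, a product of $r$ consecutive $\delta_j$ is at most $r^{-r/2}$. The series $\sum_r(C/\sqrt r)^r$ converges, so iteration gives
$$z_j\le(C/\sqrt j)^j+C(e_n+\tau)\qquad(j\ge1).$$

At most $c_0=c_0(\beta,\rho)$ rounds are not calm. If $N>c_0+1$, one of the last $c_0+1$ rounds is calm, and we apply the bounds there. The bounded shift of the index changes only $C$. For $N\le c_0+1$, use $\bar r_{NL}\le2$ and enlarge $C$. ∎

## Appendix D. Proof of Theorem 4

Work in $\mathcal H\oplus\ell^2$, where $\ell^2$ has basis $(o_t)$. Put
$$h=(f,(g_t/\sigma)_t),\qquad\psi_t=(\phi(x_t),\sigma o_t).$$
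Then $\|h\|\le1$ and $y_t=\langle h,\psi_t\rangle$. Let $\Pi_j$ project onto the span of the $\psi_t$ in the first $j$ batches. The Gram matrix formula for a projection gives
$$\langle\hat m_j,v\rangle=\langle\Pi_jh,(v,0)\rangle,\qquad s_{D_j}(v)=\|(I-\Pi_j)(v,0)\|,\qquad Q_j=\|\Pi_jh\|^2.$$
So $s_D$ is a seminorm that decreases as $D$ grows, and $\sum_j\delta_j^2\le1$. As in Lemma 8,
$$|\langle f-\hat m_j,v\rangle|\le s_{D_j}(v),\qquad|\langle f-\hat m_{j-1},v\rangle|\le\delta_js_{D_{j-1}}(v)+s_{D_j}(v).\tag{10}$$
In particular, $\Delta(S_j)\le\xi_j$. Define
$$p_j(x)=s_{D_j}(\phi(x)-\phi(x^*)),\qquad z_j=\max_x[4p_j(x)-\Delta(x)]\in[0,8].$$

**Lemma 13.** *For every batch, $\max(z_j,\xi_j/3)\le\delta_jz_{j-1}+2O_{n_j}(f,29)/n_j$.*

*Proof.* Fix $a>O_{n_j}(f,29)/n_j$. Choose a list $S^*$, with admissible observations, whose regret bound is at most $n_ja$. Suppose that
$$\|w\|^2+\sigma^{-2}\sum_{x\in S^*}w(x)^2\le1.$$
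By the triangle inequality, $f+28w$ is feasible at radius $29$. By duality in the lifted space, the supremum of $\langle w,v\rangle$ over these $w$ is $s_{S^*}(v)$. Hence
$$\Delta(S^*)-\Delta(x)+28s_{S^*}(\phi(x)-\phi(S^*))\le a\quad\text{for all }x.\tag{11}$$
Taking $x=x^*$ gives $\Delta(S^*)\le a$.

Put $\hat\Delta(x)=\hat m_{j-1}(x^*)-\hat m_{j-1}(x)$ and $W=(\delta_jz_{j-1}+z_j)/4$. By (10),
$$|\hat\Delta(x)-\Delta(x)|\le\delta_jp_{j-1}(x)+p_j(x)\le\tfrac12\Delta(x)+W.\tag{12}$$
Inequalities (11) and (12) imply
$$A_j(S_j)\le A_j(S^*)\le\Delta(S^*)+\tfrac a2+2W\le\tfrac32a+2W.$$
Evaluate the expression inside $A_j(S_j)$ at $x$ and at $x^*$, and add the results. The triangle inequality gives
$$2\hat\Delta(S_j)-\hat\Delta(x)+14p_j(x)\le3a+4W.$$
By (12),
$$\Delta(S_j)+14p_j(x)-\tfrac32\Delta(x)\le3a+7W.$$
At a point attaining $z_j$, the left side is at least $\Delta(S_j)+\frac72z_j$. Substituting the definition of $W$ yields
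$$\tfrac47\Delta(S_j)+z_j\le\delta_jz_{j-1}+\tfrac{12}7a.$$
Finally, (10) and the triangle inequality give
$$\xi_j\le\max_x[\Delta(S_j)-\Delta(x)+2p_j(x)+2p_j(S_j)]\le\tfrac32\Delta(S_j)+z_j.$$
Combine the last two displays and let $a$ decrease to its infimum. ∎

**Proof of Theorem 4.** Write $\mathrm{OPT}=\mathrm{OPT}_T(f,29)$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$\prod_{i\le r}(\delta_i+J^{-1/2})\le(r^{-1/2}+J^{-1/2})^r.$$
The right side is at most $2$ for all $r$, so $\nu_j\ge1$ and $n_j\le2L\nu_j$. If batch $J$ is reached, the case $r=J-1$ gives $\nu_J\ge T/L$. There are therefore at most $J$ batches.

Put $c_j=L\nu_{j+1}z_j/\sqrt J$, so that $c_0\le8L$. Every batch except possibly the last has $n_j\ge L\nu_j$. For these batches, Lemma 13 gives
$$c_j=\frac{L\nu_jz_j}{\sqrt J\delta_j+1}\le\frac{\sqrt J\delta_j\,c_{j-1}+2\,\mathrm{OPT}}{\sqrt J\delta_j+1}.$$
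The right side is a convex combination of $c_{j-1}$ and $2\,\mathrm{OPT}$. Thus $c_{j-1}\le c:=\max(8L,2\,\mathrm{OPT})$ at the start of every batch. Applying Lemma 13 again gives
$$n_j\xi_j/3\le(2\sqrt J\delta_j+1)c.$$
Since $\sum_j\delta_j\le\sqrt J$, we conclude that $\sum_jn_j\xi_j\le9Jc$. ∎

## Appendix E. Proof of Theorem 5

In Appendices E–G, the domain is a finite set of Euclidean vectors and the kernel is their inner product. The RKHS ball of radius $\kappa$ consists of the functions $\langle w,\cdot\rangle$ with $\|w\|\le\kappa$.

Increase $\kappa$ slightly if necessary, so that $r=\sqrt{\kappa^2-B_0^2}$ lies in $(0,1)$. Choose $0<\tau<B_0$ with $\tau^2+r^2<1$. Let $o_0,\dots,o_{T+1}$ be orthonormal. The domain consists of $ro_0$ and the points $\tau o_i$ for $i\ge1$. Put
$$f_i=\tau o_0+\sqrt{B_0^2-\tau^2}\,o_i.$$

Evaluate $f_i$ at $ro_0$ and $\tau o_i$. Every consistent function of norm at most $\kappa$ has the form $f_i+w$ with $w\perp o_0,o_i$ and $\|w\|\le r$. Its values at the other points are at most $\tau r\le f_i^*$. Hence $e_2(f_i,\kappa)=0$.

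Run the algorithm for $T$ steps on $\tau o_0$, and choose an unqueried point $\tau o_i$. The run is the same on $f_i$. The unit vector $\tau o_0+\sqrt{1-\tau^2}\,o_i$ is consistent with it, so every announcement is at least $\tau\sqrt{1-\tau^2}$. Every observation is at most $\tau r$. This proves the theorem with $c=\tau(\sqrt{1-\tau^2}-r)$. When $B_0=1$, that unit vector is $f_i$ itself, so the bound also holds for $R_T$. ∎

## Appendix F. Proof of Theorem 6

We construct a tree that must be searched one level at a time, although three evaluations verify the answer.

Fix $0<\lambda\le1/2$ and put $\alpha=\lambda/(32\kappa)$. Take orthonormal vectors $o_\star$ and $o_v$, where $v$ ranges over sign strings of length less than $J$. Write $a|l$ for the first $l$ signs of $a$. For $a,b\in\{\pm1\}^J$, define
$$f_a=\frac12\Big(o_\star+\lambda\sum_{l=1}^Ja_lo_{a|(l-1)}\Big),\qquad \pi_l(b)=\sum_{i=l}^J3^{-i}b_i,$$
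$$\phi_b=\sum_{l=1}^J\alpha^l\pi_l(b)\,(o_{b|(l-1)}-\lambda b_lo_\star).$$
Then $\frac12\,3^{-l}\le b_l\pi_l(b)\le\frac32\,3^{-l}$ and $\|\phi_b\|\le\alpha$. Let $a'$ be $a$ with its last sign reversed.

**Lemma 14.** *(i) We have $\langle f_a,\phi_a\rangle=0$. If $b$ first differs from $a$ at position $j$, then $\langle f_a,\phi_b\rangle$ depends only on $b$ and $j$, and is at most $-\frac\lambda2(\alpha/3)^j$.*

*(ii) If $\|w\|\le2\kappa$, then for every $b$,*
$$\langle f_a+w,\phi_b\rangle\le3^J\big(|\langle w,o_\star\rangle|+|\langle w,\phi_a\rangle|+|\langle w,\phi_{a'}\rangle|\big).$$

*Proof.* The inner product of $f_a$ with $o_{b|(l-1)}-\lambda b_lo_\star$ is zero before the first disagreement. It is $-\lambda b_j$ at $l=j$ and $-\lambda b_l/2$ for $l>j$. This proves (i).

Part (ii) is immediate for $b=a$. Otherwise put
$$v=\sum_l\alpha^lo_{a|(l-1)},\qquad D=\pi_1(b)-\pi_1(a).$$
Then $|D|\le3^{1-j}$, and $\pi_l(b)-\pi_l(a)=D$ for $l\le j$. Modulo multiples of $o_\star$,
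$$\phi_a-\phi_{a'}\equiv2\cdot3^{-J}a_Jv,\qquad\phi_b\equiv\phi_a+Dv+r_b,$$
where
$$r_b=\sum_{l>j}\alpha^l\big[\pi_l(b)o_{b|(l-1)}-(\pi_l(a)+D)o_{a|(l-1)}\big].$$
We have $\|r_b\|\le4\cdot3^{-j}\sum_{l>j}\alpha^l\le8\alpha(\alpha/3)^j$.

Thus $\phi_b=c_0o_\star+c_1\phi_a+c_2\phi_{a'}+r_b$, with $|c_2|\le3^J/2$ and $c_1=1-c_2$. The $o_\star$ coordinate gives $|c_0|\le\alpha(2+3^J)$. All three coefficients are at most $3^J$ in absolute value. Finally,
$$\langle w,r_b\rangle\le16\kappa\alpha(\alpha/3)^j=\tfrac\lambda2(\alpha/3)^j\le-\langle f_a,\phi_b\rangle.\qquad∎$$

*The adversary.* It maintains a prefix of $a$, initially empty. If a queried string $b$ extends this prefix and the prefix has length $l-1<J$, it commits to $a_l=-b_l$. By Lemma 14(i), every answer is then determined by the committed prefix. After fewer than $J$ queries, the prefix has length less than $J$ and no queried string extends it.

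**Proof of Theorem 6.** Put $\lambda=(MJ)^{-1/2}$. Take $M$ copies of the tree that share $o_\star$ and are otherwise orthogonal. The domain consists of $-o_\star$ and all the vectors $\phi_b$ in all copies.

Each copy has its own hidden string $a$. Let $f$ be $o_\star/2$ plus the remaining terms of $f_a$ from every copy. Then $\|f\|^2=1/2$ and $f^*=0$. Evaluate $f$ at $-o_\star$, and at $\phi_a,\phi_{a'}$ in each copy. By Lemma 14(ii), every consistent function of norm at most $\kappa$ is nonpositive. Hence $e_{2M+1}(f,\kappa)=0$.

Run the adversary separately in each copy for $MJ-1$ queries in total, and complete the strings arbitrarily. Some copy has received fewer than $J$ queries. In that copy, neither $\phi_a$ nor $\phi_{a'}$ has been queried, and these are the only points involving $o_{a|(J-1)}$.

Therefore $f+\frac12a_Jo_{a|(J-1)}$ agrees with the observations. Its squared norm is $\frac34+\frac\lambda2\le1$, and its value at $\phi_a$ is $\frac12(\alpha/3)^J$. All observations are nonpositive, so
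$$\bar r_{MJ-1}\ge\tfrac12(\alpha/3)^J=\tfrac12(96\kappa\sqrt{MJ})^{-J}.\qquad∎$$

## Appendix G. Proof of Theorem 7

Use one tree with $\lambda=J^{-1/2}$, so that $\|f_a\|^2=1/2$. Put $\omega=\frac\lambda2(\alpha/3)^J$. Choose the largest $J\ge4$ for which
$$\sqrt T\ge15\kappa\,3^JJ^2\omega^{-2}.\tag{13}$$
The logarithm of the right side is $O_\kappa(J\log J)$. Hence $J\ge c\log T/\log\log T$ for large $T$.

Set $\tau=J/(\omega T)$ and $\sigma=\tau\sqrt{2T}$. Inequality (13) implies $\tau\le1$, $\kappa\sigma\le1/4$ and $T\ge4J$. The domain consists of $-o_\star$, the *leaves* $\tau\phi_b$ and the *probes* $(\phi_b-o_\star)/2$. Under $f_a$, the leaf $\tau\phi_a$ is optimal and has value zero. Every other leaf has gap at least $\tau\omega=J/T$, and all remaining points have gap at least $1/4$.

*Regret of the algorithm.* Answer $-o_\star$ exactly, and answer the probes exactly using the adversary of Appendix F. Report zero at every leaf. For any completion of the prefix, the perturbations satisfy
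$$\sigma^{-2}\sum_tg_t^2\le T\tau^2/\sigma^2=\tfrac12,$$
so (2) holds.

If the algorithm makes at least $J$ probe queries, then $R_T\ge J/4$. Otherwise two completions $a$ and $a'$ remain possible. One of their two leaves was queried at most $T/2$ times. Choose that completion as the objective. Then $R_T\ge(T/2)(J/T)=J/2$.

*Bound of the oracle.* With no perturbation, query $-o_\star$, then the probes for $a$ and $a'$, and then the leaf for $a$ at all later steps. For $n\le3$ we have $O_n(f_a,\kappa)\le6\kappa$.

For $n>3$, any feasible $f'=f_a+w$ satisfies $\|w\|\le2\kappa$ and
$$|\langle w,o_\star\rangle|\le\kappa\sigma,\qquad|\langle w,\phi_a\rangle|\le3\kappa\sigma,\qquad|\langle w,\phi_{a'}\rangle|\le3\kappa\sigma.$$
The function $f'$ is negative at $-o_\star$ and at every probe, because $\kappa\alpha+\kappa\sigma<1/2$. By Lemma 14(ii), it is at most $7\cdot3^J\kappa\sigma\tau$ at every leaf. At the leaf for $a$, it is at least $-3\kappa\sigma\tau$.

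The first three queries cost at most $6\kappa$ under $f'$. By (13), all later queries together cost at most
$$10\cdot3^J\kappa\sigma\tau T=\frac{10\sqrt2\,\kappa\,3^JJ^2}{\omega^2\sqrt T}\le1.$$
Hence $\mathrm{OPT}_T(f_a,\kappa)\le6\kappa+1$. ∎
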